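# The Price of Delay Mismatch in Gain-Scheduled State-Feedback Control: Iterated-Logarithm Lower Bounds and Arbitrary Trade-Off Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the best $\mathcal L_2$-gain $\gamma^*(\delta)$ that a memory resilient state-feedback can guarantee when its delay is within $\delta$ of the system delay. For every $L\ge1$, an explicit stable LPV plant of order $3L$ is constructed for which $\gamma^*(0)=0$ and $\gamma^*(\delta)\sim1/\ln\cdots\ln(1/\delta)$, with $L$ logarithms. The plant is affine in one parameter with any positive rate bound, and its delay acts on the controlled output only. The lower bound holds, with the same constant, for every controller using the state, the parameter, the disturbance and the implemented delay, even a nonlinear or noncausal one. It is then proved that a finite nonnegative function is the curve $\gamma^*$ of some plant if and only if it is nondecreasing and right-continuous. This second result concerns static controllers and uses third-order uncertain plants with constant measured parameters, on which the gains may depend discontinuously. Both constructions leave some control inputs unweighted.

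## 1. Introduction

A controller that uses the delayed state of a time-delay system can perform much better than a memoryless one, but the delay is never known exactly. Briat, Sename and Lafay [1] therefore introduced $\delta$-memory resilient controllers, whose delay may differ from that of the plant by at most $\delta$, and gave LMI conditions for their design. They showed that these conditions reduce to the exact-memory ones at $\delta=0$. On an example, they observed that the certified performance moves continuously from the exact-memory level to the memoryless one, and they count this continuity among their main contributions.

Related work mostly provides sufficient conditions. It includes bounds on delay operators [2], mismatch margins for predictor feedback [3], scaled small-gain designs for LPV systems [4] and, recently, exact-memory designs based on dynamic IQCs [5]. Such results bound the optimal performance from above, and do not indicate what further refinement could achieve.

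The closest negative results concern other settings. The $\mathcal H_\infty$ norm of a delay differential-algebraic system can jump under infinitesimal changes of the delays [6], an effect which is absent from the retarded systems of [1]. The optimal $\mathcal H_\infty$ gain of a delay-free plant can be discontinuous in the plant data [7]. Cheap control and almost disturbance decoupling of LTI systems can require large internal signals [8, 9]. None of these works bounds from below the cost of delay mismatch over all controllers, or describes its possible dependence on $\delta$.

This paper determines how far the continuity observed in [1] can be turned into a general statement on the optimal performance $\gamma^*$.

1. The convergence $\gamma^*(\delta)\to\gamma^*(0)$ always holds, but can be as slow as any iterated logarithm. For a plant of order $3L$ whose entries are $0,\pm1,\rho$ and $1-\rho$, a small gain $\gamma$ is achievable only if $1/\delta$ is at least a tower of $L$ exponentials topped by $(1+o(1))/\gamma$. This holds for every controller without further information on the delay, so no other functional or multiplier can improve it. Controllers with the structure of [1] attain the bound (Theorem 4.1).
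2. For controllers with the structure of [1], monotonicity and right-continuity are the only constraints on a finite curve $\gamma^*$ (Theorem 4.2). In particular, $\gamma^*(\delta)$ need not approach the memoryless optimum as $\delta$ approaches the maximal delay.

The first construction starts from the known fact that the zero dynamics of a time-varying system depend on the derivatives of its coefficients [10]. This dependence is used to make the peaking exponential, and the exponentials are then composed in a cascade. The construction needs a time-varying parameter, and places the delay in the controlled output so that the state does not reveal it. The second construction has its delay in the state equation and uses constant parameters. Both are singular $\mathcal H_\infty$ problems.

The Euclidean norm is $|\cdot|$. The $\mathcal L_2$ norms on $[0,\infty)$ and $[0,T]$ are $\|\cdot\|$ and $\|\cdot\|_T$. The $L$-fold iterates of $\exp$ and $\ln$ are $\exp_L$ and $\ln_L$, and $\exp_0$ is the identity. The vectors $e_i$ form the canonical basis. The letter $c$ denotes positive constants whose value may change from line to line.

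Section 2 states the problem, and Section 3 gives the properties shared by all plants. Section 4 contains the two main theorems, which are illustrated in Section 5. Two lemmas are proved in the appendices.

## 2. Definitions and Objectives

The plants are those of [1]:
$$
\begin{aligned}
\dot x&=Ax+A_hx_h+Bu+Ew,\\
z&=Cx+C_hx_h+Du+Fw,
\end{aligned}\tag{1}
$$
where $x_h(t)=x(t-h(t))$ and the initial function $\phi$ is continuous on $[-h_M,0]$.

The matrices are affine in an unknown constant vector $\lambda$ of the unit simplex with $N$ vertices. They are continuous in a measured parameter $\rho(t)$, which takes values in a compact connected set $U_\rho$ and is Lipschitz with $|\dot\rho_i|\le\nu$. The delay $h:\mathbb R_+\to[0,h_M]$ is locally absolutely continuous with $\dot h\le\mu$. The numbers $h_M>0$ and $\mu\in[0,1)$ are arbitrary and fixed.

The controllers are
$$
u(t)=K_0(\rho(t))x(t)+K_h(\rho(t))x(t-d(t)),\tag{2}
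$$
with bounded Borel gains. The implemented delay is any measurable $d:\mathbb R_+\to[0,h_M]$ with $|d-h|\le\delta$, where $\delta\in[0,h_M]$.

**Definition 2.1.** A controller $K=(K_0,K_h)$ is **$\delta$-stabilizing** if the closed loop is exponentially stable, uniformly over all admissible $(\lambda,\rho,h,d)$. Its worst-case $\mathcal L_2$-gain from $w$ to $z$, with $\phi=0$, is then denoted by $\gamma(K,\delta)$. Otherwise $\gamma(K,\delta)=\infty$. The **trade-off curve** of the plant is
$$\gamma^*(\delta)=\inf_K\gamma(K,\delta).$$

Any valid synthesis condition gives an upper bound on $\gamma^*$. For the first result, a much larger class of controllers is also considered.

**Definition 2.2.** Let $N=1$ and $A_h=0$. An **unrestricted control law** is any map from the entire signals $(w,\rho,d)$ to a locally square-integrable input $u$. The infimum over these laws of the worst-case ratio $\|z\|/\|w\|$, with $\phi=0$ and $w\neq0$, is denoted by $\gamma^\circ(\delta)$.

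For such plants, every well-posed feedback using $x,\rho,d$ and $w$ generates an unrestricted law. Hence $\gamma^\circ\le\gamma^*$. The output $z$ is not measured.

**Problem 2.1.** Determine

1. how slowly $\gamma^*(\delta)$ can converge to $\gamma^*(0)$, and whether more general controllers can remove this slowness;
2. which functions are trade-off curves.

## 3. A General Continuity Result

Two standard tools are needed. The first is an elementary counterpart of the bound of [2], which concerns a constant nominal delay.

**Lemma 3.1.** *Let $y$ be locally absolutely continuous and zero for $t\le0$. For admissible $(h,d)$, and measurable $d':\mathbb R_+\to[0,h_M]$ with $|d'-d|\le\epsilon$,*
$$
\|y_h-y_d\|_T\le\delta\sqrt{\tfrac{2}{1-\mu}}\,\|\dot y\|_T,\qquad
\|y_{d'}-y_d\|_T\le\sqrt{\epsilon h_M}\,\|\dot y\|_T .
$$

*Proof.* By the Cauchy–Schwarz inequality, $|y_h(t)-y_d(t)|^2$ is at most $\delta$ times the integral of $|\dot y(s)|^2$ over the $s\le t$ with $|t-h(t)-s|\le\delta$. For fixed $s$, the corresponding set of $t$ has measure at most $2\delta/(1-\mu)$. Integration in $t$ gives the first bound. The second follows from $|y_{d'}(t)-y_d(t)|^2\le\epsilon\int_{t-h_M}^t|\dot y|^2$. $\square$

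The second is a uniform version of the Bohl–Perron and Datko criteria [11].

**Lemma 3.2.** *The following are equivalent, with $w=0$ and constants independent of $(\lambda,\rho,h,d)$.*

*(a) $K$ is $\delta$-stabilizing.*

*(b) If a forcing $f$ is added to the closed-loop state equation and $\phi=0$, then $\|x\|_T+\|\dot x\|_T\le c\|f\|_T$ for all $T$.*

*(c) Every unforced solution satisfies $\|x\|+\|\dot x\|\le c\|\phi\|_\infty$.*

*Proof.* The admissible signals form a shift-invariant set. Under (a), the variation-of-constants formula thus gives $\max_{[t-h_M,t]}|x|\le c\int_0^te^{-\alpha(t-s)}|f(s)|ds$ for some $\alpha>0$, and (b) follows.

Let $\chi$ be smooth, equal to $0$ for $t\le0$ and to $1$ for $t\ge1$. If $x$ is unforced, then $\chi x$ has zero initial function, and its forcing is supported in $[0,1+h_M]$ and bounded by $c\|\phi\|_\infty$. So (b) implies (c).

Assume (c). On an interval of length $h_M$, the maximum of $|x|$ is controlled by the $\mathcal L_2$ norms of $x$ and $\dot x$ there. Hence $|x|\le c\|\phi\|_\infty$ everywhere, and $|x|\le c\|\phi\|_\infty/\sqrt k$ on one of the first $k$ such intervals. Restarting from that interval gives $|x(t)|\le c^2\|\phi\|_\infty/\sqrt k$ for $t\ge kh_M$. Taking $k$ large and iterating proves (a). $\square$

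**Proposition 3.1.** *For every plant, $\gamma^*$ is nondecreasing and right-continuous, and $\gamma^*(h_M)$ is the optimal memoryless performance. For each fixed $0$-stabilizing $K$, one has $\gamma(K,\delta)=\gamma(K,0)+O(\delta)$.*

*Proof.* Monotonicity is immediate. When $\delta=h_M$, the choice $d\equiv0$ is admissible for every $h$, so the memoryless gain $K_0+K_h$ does at least as well as $K$.

Let $K$ be $\delta$-stabilizing and $|d'-h|\le\delta+\epsilon$. Let $d(t)$ be the point of $[h(t)-\delta,h(t)+\delta]$ nearest to $d'(t)$. The loop with delay $d'$ is the loop with delay $d$, forced by $BK_h(x_{d'}-x_d)$, with $DK_h(x_{d'}-x_d)$ added to its output. By Lemma 3.1, these terms are bounded by $c\sqrt\epsilon\|\dot x\|_T$.

For small $\epsilon$, the forcing can be absorbed in the left-hand side of Lemma 3.2(b). So $K$ is $(\delta+\epsilon)$-stabilizing. Since delayed states are bounded by $\|x\|+h_M\|\dot x\|$, we also get $\gamma(K,\delta+\epsilon)\le\gamma(K,\delta)+c\sqrt\epsilon$. Choosing $K$ nearly optimal proves right-continuity. When $\delta=0$, the first bound of Lemma 3.1 replaces $\sqrt\epsilon$ by $\epsilon$. $\square$

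The cost of mismatch is therefore at most linear when the exact-memory optimum is attained. The next section shows what can happen when it is not.

## 4. Limits of Memory Resilient State-Feedback

### 4.1. Slow Convergence to the Exact-Memory Performance

For $\sigma\in[0,1]$, define
$$
G(\sigma)=\begin{bmatrix}1&0\\ \sigma&1\\0&1\end{bmatrix},\qquad
H(\sigma)=\begin{bmatrix}\sigma&-1&0\\0&\sigma&-1\end{bmatrix},\qquad
\ell(\sigma)=\begin{bmatrix}\sigma&-1&1\end{bmatrix}.
$$
These matrices satisfy
$$
\ell G=0,\qquad \ell=\sigma^2e_1^T+[\,1-\sigma\ \ {-1}\,]H=e_3^T+[\,1\ \ 0\,]H.\tag{3}
$$

Let $U_\rho=[0,1]$. Put $\sigma_j=\rho$ for odd $j$ and $\sigma_j=1-\rho$ for even $j$. The plant $\mathcal P_L$ is the following cascade of cells $j=1,\dots,L$, with states $\xi_j\in\mathbb R^3$ and controls $u_j\in\mathbb R^2$, $v_j\in\mathbb R$, $u_0\in\mathbb R$:
$$
\begin{aligned}
\dot\xi_j&=-\xi_j+G(\sigma_j)u_j+e_3(q_{j-1}+v_j),& q_0&=w,\quad q_j=\ell(\sigma_j)\xi_j,\\
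z_j&=\operatorname{col}\big(H(\sigma_j)\xi_j,\ \sigma_jv_j\big),&
z_0(t)&=e_3^T\xi_L(t-h(t))+u_0(t).
\end{aligned}\tag{4}
$$
Its output is $z=\operatorname{col}(z_0,\dots,z_L)$. This is a plant (1) of order $3L$ with $N=1$ and $A_h=0$. It is exponentially stable in open loop.

**Theorem 4.1.** *Let $\nu>0$ and $\eta\in(0,1)$. There is $\gamma_0>0$, depending only on $\eta,\nu,\mu,h_M$, such that the following holds for $\mathcal P_L$, for all $L\ge1$, $0<\gamma\le\gamma_0/L$ and $\delta\in[0,h_M]$.*

*(i) If $\delta\le1/\exp_L\big((1+\eta)/\gamma\big)$, then some controller (2) with continuous gains satisfies $\gamma(K,\delta)\le\gamma$.*

*(ii) If $\delta\ge1/\exp_L\big((1-\eta)/\gamma\big)$, then no unrestricted control law guarantees $\|z\|\le\gamma\|w\|$. This remains true if $d\equiv h_0$ and $h$ is known to be one of the two constants $h_0$ and $h_0+\delta$, for any given $h_0\in[0,h_M-\delta]$.*

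*Consequently, $\gamma^*(0)=0$ and*
$$
\gamma^\circ(\delta)\ \sim\ \gamma^*(\delta)\ \sim\ \frac1{\ln_L(1/\delta)}\qquad(\delta\to0).\tag{5}
$$

The mechanism is as follows. Keeping $H\xi_j$ small forces $q_j$ to be multiplied by about $e^{1/\sigma}$ when $\sigma_j$ rises from a small value $\sigma$. The cell can avoid this only by cancelling its input with $v_j$, at relative cost $\sigma$. Attenuation to level $\varepsilon$ therefore costs an amplification of about $e^{1/\varepsilon}$. The next cell must attenuate the amplified signal, and the last signal must be cancelled with the right delay.

In this subsection and in Appendix A, the constants $c$ depend only on $\eta,\nu,\mu,h_M$, and $\beta=\eta/3$. The first lemma treats one cell, using a parameter-dependent quadratic storage function as in [12].

**Lemma 4.1.** *Let $0<\varepsilon\le1$ and consider*
$$\dot\xi=-\xi+G(\sigma)u+e_3(r+v),\qquad \sigma\in[0,1],\quad|\dot\sigma|\le\nu .$$
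*There is a linear state-feedback for $(u,v)$, continuous in $\sigma$, which makes this system uniformly exponentially stable and gives, from zero initial state,*
$$
\|\operatorname{col}(H\xi,\sigma v)\|\le\varepsilon\|r\|,\qquad
\|\xi\|+\|\dot\xi\|\le c\,e^{1/\varepsilon}\|r\|.
$$

*Proof.* Let $\zeta(\sigma)=\sigma^{-2}e^{-1/\sigma}\operatorname{col}(1,\sigma,\sigma^2)$ and $\zeta(0)=0$. This function is smooth on $[0,1]$, with $H\zeta=0$ and $\ell\zeta=e^{-1/\sigma}$. Differentiating the last identity gives $\ell\zeta'=0$. Hence
$$
\zeta'=G\operatorname{col}(\zeta_1',\zeta_3'),\qquad
\zeta=e^{-1/\sigma}e_3+G\operatorname{col}(\zeta_1,0),\qquad 0\le\zeta_1<1.\tag{6}
$$
Set $\alpha=\max|\zeta'|$, $k=1+4\nu^2\alpha^2$, $M=3e^{1/\varepsilon}/\varepsilon$ and $\bar\sigma=\max(\sigma,\varepsilon)$. Define
$$
Y=\tfrac13I+M^2\zeta\zeta^T,\qquad\psi=Y^{-1}\xi,\qquad
V=\xi^T\psi=\tfrac13|\psi|^2+M^2(\zeta^T\psi)^2,
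$$
and choose $u=-kM^2G^T\psi$ and $v=-\psi_3/\bar\sigma^2$. Then
$$
\dot V=-2V-2kM^2|G^T\psi|^2+2\psi_3(r+v)-2\dot\sigma M^2(\zeta^T\psi)(\zeta'^T\psi).
$$
By (6), the last term is at most $V/4+4\nu^2\alpha^2M^2|G^T\psi|^2$. Since $H\xi=H\psi/3$ and $HH^T\preceq3I$, we have $|H\xi|^2\le V$. Moreover,
$$
2\psi_3(r+v)+\bar\sigma^2v^2-\varepsilon^2r^2\le(\varepsilon^{-2}-\bar\sigma^{-2})\psi_3^2 .
$$
The right-hand side vanishes for $\sigma\le\varepsilon$. For $\sigma>\varepsilon$, (6) gives $|\psi_3|\le e^{1/\varepsilon}(|\zeta^T\psi|+|G^T\psi|)$, so it is at most $V/4+M^2|G^T\psi|^2/4$. Adding these estimates yields
$$
\dot V+\frac V2+\frac{|u|^2}{kM^2}+|H\xi|^2+\bar\sigma^2v^2\le\varepsilon^2r^2 .
$$
This proves stability and the first bound. Since $|\xi|^2\le cM^2V$, it also gives $\|v\|\le\|r\|$ and $\|\xi\|+\|u\|\le cM\varepsilon\|r\|$. The second bound then follows from the state equation. $\square$

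The second lemma shows that the repeated amplification cannot be avoided.

**Lemma 4.2.** *Let $\gamma_0$ be small enough and $0<\gamma\le\gamma_0/L$. Define $R_1=(1-\beta)/\gamma$ and $R_{j+1}=e^{(1-\beta)R_j}$. There exist an admissible $\rho$, a disturbance with $\|w\|=1$ and a time $T\le cL$ such that, for every control input,*
$$
\|\operatorname{col}(z_1,\dots,z_L)\|\le\gamma\quad\Longrightarrow\quad\|q_L\|_T\ge e^{R_L-cL}.
$$

*Proof.* See Appendix A. $\square$

*Proof of Theorem 4.1.* (i) Put $S_1=(1+\beta)/\gamma$ and $S_{j+1}=e^{(1+\beta)S_j}$. For small $\gamma_0$,
$$
(1+\beta)S_j+1\le\exp_{j-1}\big((1+\eta)/\gamma\big)\qquad(j\ge1).
$$
The case $j=1$ follows from $(1+\beta)^2<1+\eta$, and the induction step from $2X/e+1\le X$ for $X\ge4$. Thus $\delta\le1/S_{L+1}$.

Apply Lemma 4.1 to cell $j$ with $\varepsilon=1/S_j$, and set $u_0(t)=-e_3^T\xi_L(t-d(t))$. This is a controller (2). The closed loop is a delay-free cascade of uniformly exponentially stable cells, so the controller is $\delta$-stabilizing.

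Let $b_j=S_j^{-1}\prod_{i<j}(ce^{S_i})$ with $c$ large enough. Lemma 4.1 gives $\|z_j\|\le b_j\|w\|$ for $1\le j\le L$. Together with Lemma 3.1, it gives $\|z_0\|\le b_{L+1}\|w\|$. For small $\gamma_0$, we have $b_{j+1}/b_j=cS_je^{-\beta S_j}\le\beta/2$ for all $j$. Therefore
$$
\|z\|\le\frac{b_1}{1-\beta/2}\|w\|\le\gamma\|w\|.
$$

(ii) Suppose that a law guarantees the level $\gamma$. Apply it to $d\equiv h_0$ and to the signals $\rho,w$ of Lemma 4.2. The input and the state are the same for both values of $h$. With $y=e_3^T\xi_L$, subtracting the two outputs $z_0$ gives $\|y-y(\cdot-\delta)\|\le2\gamma$.

Since $y$ vanishes for $t\le0$, a telescoping sum yields $\|y\|_T\le2\gamma\lceil T/\delta\rceil$. By (3), $\|q_L-y\|\le\gamma$. Lemma 4.2 then gives
$$
e^{R_L-cL}\le\gamma(2T/\delta+3)\le(2T+3h_M)/\delta .
$$
For small $\gamma_0$, it follows that $\ln(1/\delta)\ge R_L-cL\ge(1-\beta)R_L$, that is, $1/\delta\ge R_{L+1}$. On the other hand,
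$$
(1-\beta)R_j\ge\exp_{j-1}\big((1-\eta)/\gamma\big)+1\qquad(j\ge1).
$$
Here the case $j=1$ follows from $(1-\beta)^2>1-\eta$, and the step from $2eX/3\ge X+1$ for $X\ge2$. So $1/\delta>\exp_L((1-\eta)/\gamma)$, a contradiction.

Finally, (5) follows by taking $\gamma=(1\pm\eta)/\ln_L(1/\delta)$ with $\eta$ arbitrarily small. $\square$

**Remark 4.1.** The variation of the parameter is essential, although its rate does not appear in (5). If $\nu=0$, the proof of Lemma 4.1 works with $\zeta=\operatorname{col}(1,\sigma,\sigma^2)$, and $e^{1/\varepsilon}$ is replaced by $\varepsilon^{-2}$. Taking $S_{j+1}=S_j^4$ in (i) then gives the power law $\gamma^*(\delta)=O(\delta^{1/4^L})$. An analysis of the frozen plants therefore does not detect the phenomenon.

### 4.2. Characterization of the Trade-Off Curves

The second construction needs plants whose tolerable mismatch is known exactly. Let $N=2$, $\theta=\lambda_1-\lambda_2\in[-1,1]$ and $\kappa=(10h_M)^{-2}$. For $a\in[0,h_M]$, consider
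$$
\begin{aligned}
\dot x_1&=-\kappa a\,x_1+\theta x_2,\\
\dot x_2&=\kappa a\,x_3,\\
\dot x_3&=-\kappa a\,(x_2+8x_3)+\theta\big[u+9\kappa\big(x_1(t)-x_1(t-h(t))\big)\big].
\end{aligned}\tag{7}
$$

**Lemma 4.3.** *(i) For every $a\in[0,h_M]$ and every feedback $u=Kx$, there exist $\theta\in[-1,1]$ and a constant $h\in[0,a]$ for which (7) has a characteristic root with nonnegative real part.*

*(ii) Let $0\le\delta<a_0\le h_M$ and $\epsilon=1-\delta/a_0$. The controller*
$$
u=(1-\epsilon)\kappa^2a^2x_1(t)-9\kappa\Big(1+\frac a{h_M}\Big)\big(x_1(t)-x_1(t-d(t))\big)\tag{8}
$$
*is $\delta$-stabilizing for (7), uniformly in $a\in[a_0,h_M]$.*

*Proof.* See Appendix B. $\square$

Since $d\equiv0$ is admissible whenever $h\le\delta$, system (7) is $\delta$-stabilizable if and only if $\delta<a$.

**Theorem 4.2.** *A function $g:[0,h_M]\to[0,\infty)$ is the trade-off curve of some plant (1), in the sense of Definition 2.1, if and only if it is nondecreasing and right-continuous. The plant can be chosen of order three, with $N=2$, and affine in two constant measured parameters ($\nu=0$). Only the set $U_\rho$ depends on $g$.*

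*Proof.* Necessity is Proposition 3.1. Conversely, put $g(0^-)=g(0)$ and take the completed graph of $g$:
$$
U_\rho=\{(\rho_1,\rho_2):0\le\rho_1\le h_M,\ g(\rho_1^-)\le\rho_2\le g(\rho_1)\}.
$$
This is a compact arc, parametrized by $\rho_1+\rho_2$. The plant is (7) with $a=\rho_1$ and with $v+w$ added to its right-hand side, where $v\in\mathbb R^3$ is a further control and $w\in\mathbb R^3$. The output is $z=\rho_2v$.

*Lower bound.* Suppose that $\gamma(K,\delta)<g(\delta)$. Take $\rho=(\delta,g(\delta))$ and $d\equiv0$, so that the controller reads $u=K_ux$, $v=K_vx$. Fix any $\theta$ and any constant $h\in[0,\delta]$, and let $\Delta(s)$ be the closed-loop characteristic matrix.

The transfer function from $w$ to $v$ is $K_v\Delta^{-1}$, and its $\mathcal H_\infty$ norm is less than one. Hence $\Delta+K_v=(I+K_v\Delta^{-1})\Delta$ is invertible on the closed right half-plane. But $\Delta+K_v$ is the characteristic matrix of (7) with $a=\delta$ and $u=K_ux$. This contradicts Lemma 4.3(i).

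*Upper bound.* Let $\eta>0$. If $\delta<h_M$, choose $a_0\in(\delta,h_M]$ with $g(a_0)\le g(\delta)+\eta$. If $\delta=h_M$, put $a_0=h_M$.

For $\rho_1>a_0$, use (8) and $v=0$. These loops are uniformly exponentially stable and have $z=0$.

For $\rho_1\le a_0$, use $u=0$ and $v=-kx$. Since $\|x_h\|_T\le(1-\mu)^{-1/2}\|x\|_T$, we obtain $k\|x\|_T\le\|w\|_T+c\|x\|_T$, with $c$ independent of $k$. For $k>c$, these loops satisfy Lemma 3.2(b) and have gain at most $g(a_0)k/(k-c)$.

Letting $k\to\infty$ and then $\eta\to0$ gives $\gamma^*(\delta)\le g(\delta)$. $\square$

## 5. Examples

### 5.1. Example 1: Precision Required on the Delay

The plant $\mathcal P_1$ is
$$
\dot x=-x+\begin{bmatrix}u_1\\ \rho u_1+u_2\\ u_2+v+w\end{bmatrix},\qquad
z=\begin{bmatrix}x_3(t-h(t))+u_0\\ \rho x_1-x_2\\ \rho x_2-x_3\\ \rho v\end{bmatrix},
$$
where $u_1,u_2$ now denote scalar inputs. For every $\nu>0$, its optimal gain is asymptotic to $1/\ln(1/\delta)$. This already excludes any general estimate $\gamma^*(\delta)-\gamma^*(0)=O(\delta^\alpha)$ with $\alpha>0$. The table gives the requirements of Theorem 4.1 as $\gamma\to0$, with $X=(1+o(1))/\gamma$.

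| Plant | Order | Tolerable mismatch $\delta$ | Bits of precision $\log_2(1/\delta)$ |
|---|---|---|---|
| $\mathcal P_1$ | 3 | $e^{-X}$ | $X/\ln2$ |
| $\mathcal P_2$ | 6 | $e^{-e^X}$ | $e^X/\ln2$ |
| $\mathcal P_L$ | $3L$ | $1/\exp_L(X)$ | $\exp_{L-1}(X)/\ln2$ |

### 5.2. Example 2: An Uncertain LTI Plant with a Jump

In the plant of Theorem 4.2, take $U_\rho=\{(a,1)\}$ with $0<a\le h_M$. The result is a third-order uncertain LTI plant, and the same arguments give
$$
\gamma^*(\delta)=0\quad(\delta<a),\qquad\gamma^*(\delta)=1\quad(\delta\ge a).
$$
For $a=h_M$, a memory resilient controller rejects the disturbance completely for each $\delta<h_M$. No memoryless controller achieves a gain below one.

### 5.3. Example 3: Weighted States and Inputs

Append $\varrho\operatorname{col}(x,u,v)$ to the output of the plant of Theorem 4.2, with $\varrho>0$. All states and inputs are now weighted, and the new curve lies above $g$. By Lemmas 3.1 and 3.2, each $\delta$-stabilizing controller has a finite gain from $w$ to $(x,u,v)$. The new curves therefore converge pointwise to $g$ as $\varrho\to0$. They are monotone, so the convergence is uniform if $g$ is continuous.

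Every continuous nondecreasing $g\ge0$ is thus a uniform limit of trade-off curves of nonsingular problems.

## 6. Conclusion

The optimal performance of memory resilient controllers always converges to the exact-memory optimum. For singular affine LPV problems, this convergence can be as slow as any iterated logarithm. On the plants constructed here, the static controllers of [1] are asymptotically optimal among all control laws without further information on the delay. Over the whole class of plants, every finite nonnegative, nondecreasing and right-continuous function is a trade-off curve of these controllers. Any stronger continuity statement must therefore rest on additional assumptions, such as attainment of the optimum. It remains open whether some fixed affine plant with a box of parameters converges more slowly than every iterated logarithm.

## Appendix A. Proof of Lemma 4.2

We may assume $\nu\le1$. For small $\gamma_0$, we have $2<R_1\le R_2\le\cdots$. Put $\Sigma_j=R_j+\dots+R_L$ and $\Sigma_{L+1}=0$. Let $\bar z=\operatorname{col}(z_1,\dots,z_L)$, and consider any input for which $\|\bar z\|\le\gamma$.

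**Step 1: the parameter trajectory.** Divide $[0,T]$ into consecutive intervals $I_1,\dots,I_{L+1}$. On $I_j$, for $j\le L$, the function $\sigma_j$ descends from $1/2$ to $1/R_j$, rests there for one time unit, and returns to $1/2$. On the ramps, $|\dot\sigma_j|=\nu\sigma_j^{1-\beta}$. The first descent is omitted, so the first rest is $[0,1]$. The interval $I_{L+1}$ has length one, and $\rho=1/2$ on it and afterwards.

This trajectory is admissible. Each ramp lasts at most $1/(\nu\beta)$, so $T\le cL$.

**Step 2: a scalar cascade.** By (3) and (4),
$$
\dot q_i=\Big(-1+\frac{\dot\sigma_i}{\sigma_i^2}\Big)q_i+q_{i-1}+f_i,\qquad
f_i=v_i-\frac{\dot\sigma_i}{\sigma_i^2}[\,1-\sigma_i\ \ {-1}\,]H(\sigma_i)\xi_i .
$$
The unweighted inputs $u_i$ have disappeared, and
$$
|f_i|\le\big(1/\sigma_i+\sqrt2\,|\dot\sigma_i|/\sigma_i^2\big)|\bar z|.\tag{A.1}
$$
On $I_j$ with $j\le L$, we have $\sigma_i\ge\sigma_j\ge1/R_j$ for all $i$, so $|f_i|\le3R_j^{1+\beta}|\bar z|$. On $I_{L+1}$, we have $|f_i|\le2|\bar z|$.

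For $t\ge s$, the response of $q_L(t)$ to an impulse entering equation $i$ at time $s$ is
$$
\Phi_i(t,s)=e^{-(t-s)}\int\exp\Big(\sum_{k=i}^L\Big[\frac1{\sigma_k(t_k)}-\frac1{\sigma_k(t_{k+1})}\Big]\Big)dt_{i+1}\cdots dt_L .\tag{A.2}
$$
The integral is over $s=t_i\le t_{i+1}\le\dots\le t_{L+1}=t$, with no integration when $i=L$. Set $\Phi_i=0$ for $t<s$ and $p_i(s)=\int_{I_{L+1}}\Phi_i(t,s)\,dt\ge0$. Then
$$
\int_{I_{L+1}}q_L=\int_0^Tp_1w+\sum_{i=1}^L\int_0^Tp_if_i .\tag{A.3}
$$
Let $P=\|p_1\|_1$, the $\mathcal L_2$ norm of $p_1$ on $[0,1]$. Choose $w=p_1/P$ on $[0,1]$ and $w=0$ afterwards. Neither $\rho$ nor $w$ depends on the control.

**Step 3: the main term.** In the integral defining $p_1(1)$, restrict each of $t_2,\dots,t_L$ to the rest interval of the same index. The $k$th term of the exponent is then at least $R_k-2$. Hence $p_1(1)\ge e^{\Sigma_1-2L-T}$.

By (A.2), the function $e^{-s-1/\sigma_1(s)}p_1(s)$ is nonincreasing. Thus $p_1\ge p_1(1)/e$ on $[0,1]$, and
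$$
P\ge p_1(1)/e\ge e^{\Sigma_1-cL}.\tag{A.4}
$$
On $[0,1]$, (A.1) gives $|f_1|\le R_1|\bar z|$. Therefore
$$
\int_0^1p_1(w+f_1)\ge P(1-R_1\gamma)=\beta P.\tag{A.5}
$$

**Step 4: the first ramp.** On $J=I_1\setminus[0,1]$, the same monotonicity gives $p_1\le cPe^{1/\sigma_1-R_1}$, and (A.1) gives $|f_1|\le3\sigma_1^{-1-\beta}|\bar z|$. Moreover,
$$
\int_Je^{2/\sigma_1-2R_1}\sigma_1^{-2-2\beta}ds
=\frac1\nu\int_{1/R_1}^{1/2}e^{2/\sigma-2R_1}\sigma^{-3-\beta}d\sigma\le\frac{R_1^{1+\beta}}{2\nu}.
$$
Since $\beta\le1/3$ and $R_1\le1/\gamma$, the Cauchy–Schwarz inequality yields
$$
\int_Jp_1|f_1|\le cP\gamma R_1^{(1+\beta)/2}\le cP\gamma^{1/3}.\tag{A.6}
$$

**Step 5: the remaining terms.** Group the terms of the exponent in (A.2) according to the interval $I_j$ containing $t_k$. If $j=L+1$, or if $k$ and $j$ have different parities, then $\sigma_k(t_k)\ge1/2$ and the term is at most $2$.

For the other terms of a group, $\sigma_k=\sigma_j$. Their intervals $[t_k,t_{k+1}]$ have disjoint interiors, and only the last can extend beyond $I_j$. Cutting it at the end of $I_j$, where $1/\sigma_j=2$, lowers the sum by at most $2$. The total decrease of $1/\sigma_j$ on $I_j$ is $R_j-2$, so these terms sum to at most $R_j$.

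The exponent is therefore at most $2L$ plus the sum of the $R_j$, $j\le L$, for which $I_j$ contains one of $t_i,\dots,t_L$. This sum is at most $\Sigma_j$ if $s\in I_j$. It is at most $\Sigma_2$ if $i\ge2$, because it then has at most $L-1$ terms. The domain of integration in (A.2) has volume at most $e^{t-s}$. Consequently,
$$
p_i\le e^{2L+\Sigma_j}\ \text{ on }I_j,\qquad p_i\le e^{2L+\Sigma_2}\ \text{ on }I_1\text{ if }i\ge2 .
$$
For $2\le j\le L$, the definition of $R_j$ gives
$$
R_j^{1+\beta}e^{\Sigma_j}=e^{\Sigma_{j-1}-\beta^2R_{j-1}}\le e^{\Sigma_1-\beta^2R_1}.
$$
Combining these bounds with those on $f_i$ from Step 2, and using $R_1\le R_2$ on $I_1$, we get
$$
p_i|f_i|\le3e^{2L+\Sigma_1-\beta^2R_1}|\bar z|
$$
in all cases except $i=1$ on $I_1$. By (A.4), these cases contribute at most $Pe^{cL-\beta^2R_1}$ in absolute value to (A.3).

**Step 6: conclusion.** From (A.3), (A.5), (A.6) and Step 5,
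$$
\|q_L\|_T\ge\int_{I_{L+1}}q_L\ge P\big(\beta-c\gamma^{1/3}-e^{cL-\beta^2R_1}\big).
$$
Since $R_1\ge2L/(3\gamma_0)$, the bracket is at least $\beta/2$ for all $L$ once $\gamma_0$ is small. The lemma follows from (A.4) and $\Sigma_1\ge R_L$. $\square$

## Appendix B. Proof of Lemma 4.3

If $a=0$, then $\theta=0$ gives $\dot x_1=0$, which proves (i) in this case.

For $a>0$, use $\kappa at$ as the time variable, divide $x_2,x_3$ by $\kappa a$ and $u$ by $(\kappa a)^2$, and write $y=x_1$. Keeping the same names for the scaled signals and delays, we obtain
$$
\dot y=-y+\theta x_2,\qquad\dot x_2=x_3,\qquad
\dot x_3=-x_2-8x_3+\theta\Big[u+\frac9b(y-y_h)\Big].\tag{B.1}
$$
Here $b=\kappa a^2$ and $\bar h=\kappa ah_M$ are the scaled values of $a$ and $h_M$. They satisfy $0<b\le\bar h\le1/100$.

**(i)** Let $u=k_1y+k_2x_2+k_3x_3$ and $\theta=\pm1$. The characteristic function has the form
$$
\chi_h(s)=s^3+\alpha_2s^2+\alpha_1s+\alpha_0-\frac9b(1-e^{-sh}),\qquad\alpha_1=9-\theta(k_2+k_3).
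$$
Choose the sign of $\theta$ so that $\alpha_1\le9$. We may assume that $\chi_0$ is Hurwitz, so that $\alpha_2>0$ and $0<\alpha_0<\alpha_1\alpha_2$. For $h\in[0,b]$, the function
$$
\operatorname{Re}\chi_h(i\omega)=\alpha_0-\alpha_2\omega^2-\frac9b(1-\cos\omega h)
$$
is strictly decreasing on $[0,3]$, positive at $0$ and negative at $3$. Its zero $\omega(h)$ is therefore continuous in $h$. At this zero, consider
$$
\frac{\operatorname{Im}\chi_h(i\omega)}\omega=\alpha_1-\omega^2-\frac{9\sin\omega h}{b\,\omega}.
$$
For $h=0$, it equals $\alpha_1-\alpha_0/\alpha_2>0$. For $h=b$, the inequality $\sin X\ge X-X^3/6$ bounds it by $-\omega^2(1-3b^2/2)<0$. Hence $\chi_h$ has an imaginary root for some $h\in(0,b)$.

**(ii)** In the scaled variables, $|h-d|\le(1-\epsilon)b$, and (8) reads
$$u=(1-\epsilon)y-9\big(b^{-1}+\bar h^{-1}\big)(y-y_d).$$
Eliminate $x_2,x_3$ from (B.1) and add $27\dot y$ to both sides. With $\vartheta=1-\theta^2+\epsilon\theta^2\in[\epsilon,1]$, this gives
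$$
y^{(3)}+9\ddot y+36\dot y+\vartheta y=9\Psi,\qquad
\Psi=3\dot y+\theta^2f,\qquad f=\frac{y_d-y_h}b-\frac{y-y_d}{\bar h}.\tag{B.2}
$$
Multiply $y$ by a smooth cut-off, as in Lemma 3.2. We may then assume that $y=0$ for $t\le0$, provided that a term $r$ with $\|r\|\le c\|\phi\|_\infty$ is added to $9\Psi$. The constant is uniform in $\theta,h,d$ and $a\in[a_0,h_M]$.

*Estimate of $\Psi$.* Define
$$
\bar v(t)=\frac{y(t)-y(t-b)}b,\qquad m(t)=\max_{[t-2\bar h,\,t]}|\ddot y|,\qquad
\tau=\frac{d+b-h}b+\frac d{\bar h}\in[\epsilon,3].
$$
With $h$ and $d$ evaluated at $t$,
$$
\bar v-f=\frac1b\int_{t-b}^t\big(\dot y(s)-\dot y(s-d)\big)ds+\frac1b\int_{t-d-b}^{t-h}\dot y+\frac1{\bar h}\int_{t-d}^t\dot y .
$$
The first term is at most $dm$ in absolute value. In the other two integrals, $\dot y$ differs from $\dot y(t)$ by at most $2\bar hm$ and $\bar hm$, respectively. Thus $|\bar v-f-\tau\dot y|\le2\bar h\tau m$, and
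$$
|\Psi|\le(3-\theta^2\tau)|\dot y|+\theta^2|\bar v|+\theta^2\tau\,(2\bar hm).
$$
The three weights are nonnegative and sum to $3+\theta^2\le4$. The Cauchy–Schwarz inequality gives
$$
\Psi^2\le4\big[(3-\theta^2\epsilon)\dot y^2+\theta^2\bar v^2+12\bar h^2m^2\big].
$$
Now $\|\bar v\|_T\le\|\dot y\|_T$ and $\|m\|_T\le\|\ddot y\|_T+2\bar h\|y^{(3)}\|_T$. Using $\bar h\le1/100$, we obtain
$$
\|9\Psi\|_T^2\le(1296-324\vartheta)\|\dot y\|_T^2+\tfrac45\big(\|\ddot y\|_T^2+\|y^{(3)}\|_T^2\big).\tag{B.3}
$$

*Estimate of $y$.* The polynomial $s^3+9s^2+36s+\vartheta$ is Hurwitz. Its squared modulus at $s=i\omega$ is $\vartheta^2+(1296-18\vartheta)\omega^2+9\omega^4+\omega^6$. By Parseval's identity and causality,
$$
\mathcal N^2:=\vartheta^2\|y\|_T^2+(1296-18\vartheta)\|\dot y\|_T^2+9\|\ddot y\|_T^2+\|y^{(3)}\|_T^2\le\|9\Psi+r\|_T^2 .
$$
Since $\epsilon\le\vartheta\le1$, (B.3) implies $\|9\Psi\|_T^2\le(1-\epsilon/5)\mathcal N^2$. Hence $\mathcal N\le10\|r\|/\epsilon$ for every $T$.

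It follows that $y$ and $\dot y$ have $\mathcal L_2$ norms at most $c\|\phi\|_\infty$. By Lemma 3.1, so do $y-y_h$ and $y-y_d$. Removing the cut-off changes these signals only on a bounded interval, and by at most $c\|\phi\|_\infty$. In (B.1), $(x_2,x_3)$ is the state of a fixed stable filter driven by them. Thus $\|x\|+\|\dot x\|\le c\|\phi\|_\infty$, uniformly in $a\in[a_0,h_M]$, and Lemma 3.2 completes the proof. $\square$

## References

[1] C. Briat, O. Sename, J.-F. Lafay. Memory resilient gain-scheduled state-feedback control of uncertain LTI/LPV systems with time-varying delays. *Systems & Control Letters* 59 (2010), 451–459. arXiv:1204.1080.

[2] E. Shustin, E. Fridman. On delay-derivative-dependent stability of systems with fast-varying delays. *Automatica* 43 (2007), 1649–1655.

[3] I. Karafyllis, M. Krstic. Delay-robustness of linear predictor feedback without restriction on delay rate. arXiv:1207.4552, 2012.

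[4] S. Tasoujian et al. Scaled small-gain approach to robust control of LPV systems with uncertain varying delay. arXiv:2004.04282, 2020.

[5] F. Wu. State feedback control of state-delayed LPV systems using dynamic IQCs. arXiv:2602.15282, 2026.

[6] S. Gumussoy, W. Michiels. On the sensitivity of the $\mathcal H_\infty$ norm of systems described by delay differential algebraic equations. arXiv:2003.04695.

[7] P. Gahinet, A. A. Stoorvogel. Continuity properties of the $H_\infty$ optimal gain. *Proc. 2nd European Control Conference*, Groningen, 1993, 1171–1175.

[8] B. A. Francis, K. Glover. Bounded peaking in the optimal linear regulator with cheap control. *IEEE Transactions on Automatic Control* 23 (1978), 608–617.

[9] J. C. Willems. Almost invariant subspaces: an approach to high gain feedback design, Part I. *IEEE Transactions on Automatic Control* 26 (1981), 235–252.

[10] A. Ilchmann, M. Mueller. Time-varying linear systems: relative degree and normal form. *IEEE Transactions on Automatic Control* 52 (2007), 840–851.

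[11] R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM Journal on Mathematical Analysis* 3 (1972), 428–445.

[12] F. Wu, X. H. Yang, A. Packard, G. Becker. Induced $L_2$-norm control for LPV systems with bounded parameter variation rates. *International Journal of Robust and Nonlinear Control* 6 (1996), 983–998.
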